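# Multiplicity of Optimal Controls for Nonlocal Thermistor Equations with Decreasing Conductivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the optimal ways of cooling a nonlocal thermistor through its heat transfer coefficient. Let $N$ be the dimension, $\lambda$ the electrical load and $T\le T_0$ the horizon. The conductivity $f$ is of class $C^2$ and bounded away from zero, with $f'(\xi)$ and $\xi f''(\xi)$ bounded. If $\lambda T$ is below an explicit constant, we prove that the optimal control is unique for all bounded nonnegative initial temperatures and all control bounds. Our main result shows that this condition is sharp up to a constant factor, on every smooth bounded domain, for every such conductivity that is nonincreasing and nonconstant, and for every positive lower control bound. Once $\lambda T$ exceeds a constant and the upper control bound is large enough, some nonnegative initial temperature gives at least $\max\{3,c\lambda^{(N-1)/2}\}$ optimal controls. Some nonnegative initial temperature also gives at least $2^{c\lambda^{(N-1)/2}}$ local minimizers, all of which solve the optimality system.

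## 1. Introduction

Consider a conductor occupying a bounded, connected, smooth open set $\Omega\subset\mathbb R^N$, $N\ge1$, and write $Q_T=\Omega\times(0,T)$ and $S_T=\partial\Omega\times(0,T)$. Its temperature $u$ obeys

$$
\begin{gathered}
\partial_tu-\Delta u=\frac{\lambda f(u)}{\left(\int_\Omega f(u)\,dx\right)^2}\quad\text{in }Q_T,\\
\partial_\nu u+\beta u=0\quad\text{on }S_T,\qquad u(0)=u_0\quad\text{in }\Omega .
\end{gathered}\tag{1.1}
$$

Here $f$ is the electrical conductivity, $\lambda>0$ measures the electrical load, $\nu$ is the outward normal and $\beta$ is the heat transfer coefficient. For the origin of the model see Lacey (1995). Decreasing conductivities describe thermistors that act as thermal switches.

Hrynkiv, Lenhart and Protopopescu (2008) took $\beta$ as the control in the steady thermistor system. Hrynkiv (2009) treated the time dependent system, and Hrynkiv and Koshkin (2019) allowed the conductivity to vanish. The control problem for (1.1) is due to Sidi Ammi and Torres (2012), who minimize $\int_{Q_T}u+\int_{S_T}\beta^2$ subject to $m\le\beta\le M$. They obtain existence and an optimality system, and state that both the solution of this system and the optimal control are unique. The statement places no restriction on $\lambda$, $T$ or $m$, but its proof takes $m$ large in terms of the sup norms of the state and the adjoint. We ask how much uniqueness survives when the size of the temperature is not restricted.

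Uniqueness theorems for related problems are usually local (Kenne, Djomegne and Mophou 2023), or impose a condition on the adjoint state (Ahmad Ali, Deckelnick and Hinze 2019). For bilinear problems they typically need a short horizon or a large control cost, depending on the data; see El Mezegueldy and Dardour (2026) and the references there. In the opposite direction, Pighin (2023) found targets for which a semilinear tracking problem has two global minimizers. Christof and Hafemeyer (2022) showed that tracking problems in uniformly convex and uniformly smooth spaces, with a weakly continuous non-affine control-to-state map, lose uniqueness for some desired state and desired control. Lamonaca, Mazari-Fouquer and Nadin (2026) obtained a second solution of an ergodic mean field control system by bifurcation. The arguments for tracking problems do not apply here, because the cost is linear in the state and has no target to adjust. To our knowledge, no lower bound on the number of minimizers that grows with the load has been given for a thermistor problem.

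We prove such a bound for nonincreasing, nonconstant conductivities, under the regularity hypotheses of Section 2 and for bounded horizons. If $\lambda T$ is small, the optimal control is unique for every $u_0\ge0$ (Theorem 3.1). If $\lambda T$ exceeds a constant independent of $m$, and $M$ is large enough, then suitable choices of $u_0\ge0$ give $k+1$ global minimizers, or $2^k$ local minimizers, where $k\ge\max\{2,c\lambda^{(N-1)/2}\}$ (Theorem 4.1). Neither the domain nor the conductivity is designed for the purpose.

The mechanism comes from the nonlocal term. A cold region conducts well, so it increases $\int_\Omega f(u)$ and lowers the heating of the whole device. This benefit is bounded. We place a thin hot layer on the boundary next to a cold region. The layer can be removed before it spreads, at a price that is quadratic in the logarithm of its heat content, and removing only part of it is almost useless. The controller must therefore either save the cold region or give it up. The boundary has room for about $\lambda^{(N-1)/2}$ nearly independent decisions of this kind.

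Some ideas are borrowed. Producing a tie by moving a parameter between two regimes is the last step in Pighin (2023); we use Lebesgue's covering theorem to do this with $k$ parameters. The logarithmic convexity of the heat flow in its absorption coefficient, which underlies Section 3 and Lemma 4.7, is classical: it is Hölder's inequality in the Feynman–Kac formula.

## 2. Outline and hypotheses

The control problem consists of the following.

(i) For $0<m<M$, the admissible set is $U_M=\{\beta\in L^\infty(S_T): m\le\beta\le M\}$.

(ii) With $u=u(\beta)$ the solution of (1.1), an optimal control is a global minimizer over $U_M$ of

$$
J(\beta)=\int_{Q_T}u\,dx\,dt+\int_{S_T}\beta^2\,ds\,dt. \tag{2.1}
$$

Local minimizers are understood in the norm of $L^2(S_T)$.

Section 3 proves uniqueness for small $\lambda T$. Section 4 proves the lower bounds. Section 5 gives an example and describes the limits of the results.

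Only nonnegative temperatures occur. We assume:

**(H1)** $f\in C^2([0,\infty))$ and $f_*:=\inf f>0$.

**(H2)** There is $L\ge0$ such that $|f'(\xi)|\le L$ and $\xi|f''(\xi)|\le L$ for all $\xi\ge0$.

**(H3)** $u_0\in L^\infty(\Omega)$ and $u_0\ge0$.

Such an $f$ has a Lipschitz $C^1$ extension to $\mathbb R$ that is bounded away from zero, so we remain within the setting of Sidi Ammi and Torres (2012). We shall use the Glaeser-type inequality

$$
\xi f'(\xi)^2\le4Lf(\xi). \tag{2.2}
$$

To prove it for $L,\xi>0$, take the step $y=-\xi f'(\xi)/(2L)$, so that $|y|\le\xi/2$. Taylor's formula gives $0\le f(\xi+y)\le f(\xi)+f'(\xi)y+Ly^2/\xi$, which is (2.2).

We write $\|\cdot\|_p$ for $L^p$ norms and recall three standard facts.

First, the right side of (1.1) is Lipschitz in $L^1(\Omega)$ and lies between $0$ and $C(1+u)$. Hence (1.1) has a unique bounded nonnegative weak solution for each bounded $\beta\ge0$, and two solutions satisfy

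$$
\sup_t\|u(t)-\tilde u(t)\|_1\le C\left(\|u_0-\tilde u_0\|_1+\|u\|_\infty\|\beta-\tilde\beta\|_{L^1(S_T)}\right),\qquad C=C(\Omega,f,\lambda T). \tag{2.3}
$$

Second, if admissible controls converge weakly-$*$ and the initial data converge in $L^\infty$, then the states converge in $L^2(Q_T)$. Indeed, the Aubin–Lions lemma gives compactness in $L^2(0,T;H^{3/4}(\Omega))$, so the traces converge strongly. In particular, $J$ attains its minimum on every nonempty weakly-$*$ closed subset of $U_M$.

Third, $J'(\beta)l=\int_{S_T}(2\beta-u\varphi)l$, where $\varphi$ is the adjoint state. With $F=\int_\Omega f(u)$, the first order condition on $U_M$ is therefore the optimality system formed by (1.1) and

$$
\begin{gathered}
-\partial_t\varphi-\Delta\varphi=1+\frac{\lambda f'(u)}{F^2}\left(\varphi-\frac2F\int_\Omega f(u)\varphi\right),\qquad \varphi(T)=0,\\
\partial_\nu\varphi+\beta\varphi=0,\qquad \beta=\min\{\max\{u\varphi/2,m\},M\}\quad\text{on }S_T .
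\end{gathered}\tag{2.4}
$$

The system printed in Sidi Ammi and Torres (2012) has the extra condition $\varphi(0)=0$ and the opposite sign in front of $u\varphi$. We use the form that results from differentiating $J$.

## 3. Uniqueness of the optimal control for small $\lambda T$

**Theorem 3.1.** *Assume (H1)–(H3) and*

$$
27L\lambda T\le(f_*|\Omega|)^2 .
$$

*Then $\beta\mapsto\int_{Q_T}u(\beta)$ is convex on the bounded nonnegative coefficients. Consequently, for all $0<m<M$, there is exactly one optimal control and exactly one solution of the optimality system.*

*Proof.* By (2.3) we may suppose that $u_0$ is smooth, positive and constant near $\partial\Omega$. We may also restrict ourselves to segments $\beta+sl$ of smooth nonnegative coefficients that vanish near $t=0$. Then $u$ is bounded away from zero. By the implicit function theorem and linear parabolic theory (Ladyzhenskaya, Solonnikov and Ural'tseva 1968), $u$ is a $C^2$ function of $s$ with values in $W^{2,1}_q(Q_T)$, $q>N+2$.

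Fix a point $\beta$ of the segment and put

$$
\psi=\partial_su,\qquad \chi=\partial_s^2u,\qquad z=\psi/u,\qquad A=F^{-1}\int_\Omega f'(u)\psi .
$$

Both $\chi$ and $uz^2$ vanish initially and satisfy $(\partial_\nu+\beta)(\cdot)=-2l\psi$ on $S_T$. So $y=\chi-uz^2$ has homogeneous initial and boundary conditions. Differentiating (1.1) twice, and evaluating $f,f',f''$ at $u$, we find

$$
\partial_ty-\Delta y=2u|\nabla z|^2+\frac{\lambda f}{F^2}\left((z+2A)^2+2A^2\right)+\frac{\lambda}{F^2}\mathcal R,
$$

where

$$
\mathcal R=f'\chi-\frac{2f}F\int_\Omega f'\chi+f''\psi^2-\frac{2f}F\int_\Omega f''\psi^2-2f'uz^2-4f'\psi A .
$$

The Cauchy–Schwarz inequality and (2.2) give $(\int_\Omega|f'\psi|)^2\le4LF\int_\Omega uz^2$. Together with (H2), this yields

$$
\|\mathcal R\|_1\le3L\|\chi\|_1+21L\int_\Omega uz^2 .
$$

Write $y=y_1+y_2$, where $y_2$ is generated by the source $\lambda\mathcal R/F^2$. The other two sources are nonnegative, so $y_1\ge0$. Let $I_1=\int_{Q_T}(uz^2+y_1)$ and $I_2=\int_{Q_T}|y_2|$. The linear flow contracts $L^1$, so

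$$
I_2\le\frac{L\lambda T}{(f_*|\Omega|)^2}(24I_1+3I_2)\le\frac89I_1+\frac19I_2 .
$$

Thus $\int_{Q_T}\chi\ge I_1-I_2\ge0$. It follows that $J$ is strictly convex, and the first order condition characterizes its only minimizer. ∎

## 4. Multiplicity of optimal controls for large $\lambda T$

In this section we add the hypothesis

**(H4)** $f$ is nonincreasing and not constant.

**Theorem 4.1.** *Assume (H1), (H2) and (H4), and let $T_0>0$. There are $\Lambda,c_*>0$, depending only on $\Omega$, $f$ and $T_0$, with the following property. Let*

$$
T\le T_0,\qquad \lambda T\ge\Lambda,\qquad m>0 .
$$

*Then there are an integer $k\ge\max\{2,c_*\lambda^{(N-1)/2}\}$ and a number $M_0>m$ such that, for every $M\ge M_0$:*

*(i) for some $u_0$ satisfying (H3), there are at least $k+1$ optimal controls;*

*(ii) for some $u_0$ satisfying (H3), $J$ has at least $2^k$ local minimizers in $U_M$, and hence the optimality system has at least $2^k$ solutions.*

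The proof occupies the rest of this section.

### 4.1 Rescaling and heat kernels

Multiply lengths by $\sqrt\lambda$ and times by $\lambda$, and set

$$
D=\sqrt\lambda\,\Omega,\quad \tau=\lambda T,\quad b=\frac{\beta}{\sqrt\lambda},\quad \underline b=\frac m{\sqrt\lambda},\quad \mu=\min\{1,1/\underline b\},\quad \kappa=\frac{\sqrt\lambda}T .
$$

The state equation on $D\times(0,\tau)$ becomes

$$
\partial_tu-\Delta u=G(u):=\frac{f(u)}{F(u)^2},\qquad F(u)=\lambda^{-N/2}\int_Df(u),\qquad \partial_\nu u+bu=0 .
$$

Up to a positive factor and an additive constant, $J$ becomes

$$
\mathcal J(b)=\frac1\tau\int_0^\tau\!\!\int_Du+\kappa\int_0^\tau\!\!\int_{\partial D}(b^2-\underline b^2).
$$

For $\Lambda\ge1$ we have $\Lambda\le\tau\le T_0\lambda$ and $\sqrt\lambda/T_0\le\kappa\le\lambda^{3/2}$. Hence $\tau$, $\lambda$ and $\kappa$ all tend to infinity with $\Lambda$.

**Conventions.** Positive constants $c,C$, with or without a numerical index, depend only on $\Omega,f,T_0$. The construction has parameters $\varepsilon$ (small), $Z\ge1$ and $\bar\sigma\ge1$, which are fixed in Section 4.5. After them we take a radius $R$ large, and finally $\Lambda$ large in terms of $R$. All statements below are made for such $R$ and $\Lambda$. The symbol $o(1)$ denotes a quantity that these last two choices make as small as we wish, uniformly in all remaining data, including $m$, $M$ and the controls.

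Put $g=f-f_*$. By (H4) and (2.2),

$$
0\le G(u)\le C,\qquad g(0)>0,\qquad g(\xi)\downarrow0\ \ (\xi\to\infty),\qquad |f'(\xi)|\le C(1+\xi)^{-1/2}. \tag{4.1}
$$

Let $d(x)=\operatorname{dist}(x,\partial D)$. A ball of radius $r$ centred in $\overline D$ meets $\partial D$ in area at most $Cr^{N-1}$, and meets $\{d<s\}$ in volume at most $Csr^{N-1}$. If $r\le\sqrt\lambda$, it meets $D$ in volume at least $cr^N$. Also, $|\Delta d|\le C/\sqrt\lambda$ on $\{d\le1\}$.

For a constant $a\in[0,\infty]$, let $p_a(t,x,y)$ and $P_t^a$ be the heat kernel and semigroup of $D$ with Robin coefficient $a$. Thus $a=0$ is the Neumann case and $a=\infty$ is the Dirichlet case. We use the following known estimates for $0<t\le\tau$:

$$
ct^{-N/2}e^{-C|x-y|^2/t}\le p_0(t,x,y)\le Ct^{-N/2}e^{-c|x-y|^2/t}, \tag{4.2}
$$

$$
ct^{-N/2}e^{-C|x-y|^2/t}\le\frac{p_\infty(t,x,y)}{\big(1\wedge\frac{d(x)}{\sqrt t}\big)\big(1\wedge\frac{d(y)}{\sqrt t}\big)}\le Ct^{-N/2}e^{-c|x-y|^2/t}. \tag{4.3}
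$$

They hold on $\Omega$ up to time $T_0$ and are invariant under the rescaling. See Davies (1989) and Choulli and Kayser (2015) for (4.2), and Zhang (2002) and Song (2004) for (4.3). We also use freely that solutions of the linear heat equation with nonnegative data decrease when the Robin coefficient increases.

**Lemma 4.2.** *For $a>0$ and $0<t\le2$,*

$$
p_a(t,x,y)\le C\,\frac{d(y)+1/a}{\sqrt t}\;t^{-N/2}e^{-c|x-y|^2/t}.
$$

*Proof.* Put $r=\sqrt t$. By (4.2) we may assume $d(y)<r$. Let $B(z,r)$ be the exterior ball touching $\partial D$ at the point nearest to $y$. For $y'\in D\cap B(z,2r)$ and $t/2\le s\le t$, (4.2) gives $p_a(s,x,y')\le A:=Ct^{-N/2}e^{-c|x-y|^2/t}$. On this cylinder the function

$$
A\left[2^{N+2}\left(1-\frac{r^N}{|y'-z|^N}+\frac N{ar}\right)+\frac{2(t-s)}t\right]
$$

is a supersolution of the heat equation and of the Robin condition. It is at least $A$ on the rest of the parabolic boundary. Compare at $(y,t)$, where $|y-z|=r+d(y)$. ∎

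Together with (4.2), the lemma gives

$$
p_{\underline b}(t,x,y)\le C\,\frac{1\wedge(d(y)+\mu)}{\sqrt t}\;t^{-N/2}e^{-c|x-y|^2/t},\qquad 0<t\le2 . \tag{4.4}
$$

### 4.2 The initial temperature and a priori estimates

Fix a ball $\Omega'$ whose closure lies in $\Omega$, and let $D'=\sqrt\lambda\,\Omega'$. By (4.3) there is $C_0$ such that

$$
P_t^\infty\mathbf 1_{D'}\ge e^{-C_0\lambda}(1\wedge d),\qquad 1\le t\le\tau . \tag{4.5}
$$

Put $K=3C_0+6$. Let $X=\{x_1,\dots,x_k\}$ be a maximal $R^2$-separated subset of $\partial D$. Then

$$
\max\{2,\,c(\sqrt\lambda/R^2)^{N-1}\}\le k\le C\lambda^{N/2}. \tag{4.6}
$$

Define

$$
\ell=Z^2\kappa R^{4-N},\qquad \delta=\mu e^{-\ell},\qquad t_1=\varepsilon\mu^2,\qquad V=e^{\bar\sigma R^2},
$$

$$
B_i=D\cap B(x_i,R),\qquad \Sigma_i=(\partial D\cap B(x_i,2))\times(0,t_1).
$$

Note that $\ell\to\infty$ as $\Lambda\to\infty$, while $V$ does not depend on $\Lambda$. Let $\rho_i$ be the uniform probability density on the layer $\{x\in D\cap B(x_i,1):d(x)<\delta\}$. For $\sigma\in[1,\bar\sigma]^k$ we take

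$$
u_0=(\operatorname{dist}(\cdot,X)-R)_++e^{K\lambda}\mathbf 1_{D'}+\frac1\mu\sum_{i=1}^ke^{\sigma_iR^2}\rho_i, \tag{4.7}
$$

and we set $M_0=\sqrt\lambda\,(\underline b+e^{K\lambda}+1/\delta)$.

The first term of (4.7) confines the cold regions to the neighbourhood of the sets $B_i$. The second is a heat wave that reaches the boundary after a time of order one and then forces strong cooling. The third consists of the hot layers.

Fix $\xi_0>0$ with $g(3\xi_0)>0$. By (4.1) and (4.2) there is $t_0\in(0,1)$, depending only on $\Omega,f,T_0$, such that

$$
t_0\sup G\le\xi_0,\qquad e^{K\lambda}P_t^0\mathbf 1_{D'}\le Ce^{-\lambda}\quad\text{on each }B_i\text{ for }t\le t_0 . \tag{4.8}
$$

We require $\varepsilon\le t_0/16$.

Let $w_i^b$ solve the heat equation with coefficient $b$ and initial value $\rho_i$, and put $q_i=P_t^0\rho_i\ge w_i^b$. Since $\rho_i\le C/\delta$, (4.2) gives, for $t\le1$,

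$$
q_i\le C(t+\delta^2)^{-1/2}\ \text{ everywhere},\qquad q_i\le Ce^{-c|x-x_i|^2}\ \text{ if }|x-x_i|\ge3/2 . \tag{4.9}
$$

**Lemma 4.3.** *Let $\underline u=c\,\mathbf 1_{\{d\ge1\}}(\operatorname{dist}(\cdot,X)-R-1)_+$, with $c$ small. For every admissible $b$,*

$$
u\ge\underline u\ \ (t\le1),\qquad u\ge e^\lambda(1\wedge d)\ \ (t\ge1),\qquad \int_{\Sigma_i}bu\le CV/\mu .
$$

*Proof.* We have $u(t)\ge P_t^\infty u_0$. The first bound follows by integrating (4.3) over $B(x,\sqrt t/2)$, and the second follows from (4.5).

For the third, test the state equation on $(0,t_1)$ with $p_0(t_0-t,x_i,\cdot)$, which is at least $c$ on $\Sigma_i$. This gives $c\int_{\Sigma_i}bu\le P_{t_0}^0u_0(x_i)+C$. By (4.8) and (4.9), the right side is at most $CV/\mu$. ∎

For admissible $b$, or for $b=\infty$, define $h_b$ by

$$
-\partial_th_b-\Delta h_b=1/\tau,\qquad \partial_\nu h_b+bh_b=0,\qquad h_b(\tau)=0 .
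$$

Then $0\le h_\infty\le h_b\le1$. If $\partial_tv-\Delta v=\Gamma$ and $\partial_\nu v+bv=j$, integration by parts gives

$$
\frac1\tau\int_0^\tau\!\!\int_Dv=\int_Dv(0)h_b(0)+\int_0^\tau\!\!\int_D\Gamma h_b+\int_0^\tau\!\!\int_{\partial D}jh_b . \tag{4.10}
$$

For constant $a$ we have $h_a(t)=\tau^{-1}\int_0^{\tau-t}P_s^a1\,ds$, and $P^a_s1$ decreases in $s$. Lemma 4.2 therefore gives $h_a\le C/a$ on $\partial D$. Using the maximum principle and (4.3), we obtain

$$
h_a-h_\infty\le C/a,\qquad h_\infty\le Cd/\sqrt\tau,\qquad h_b\le C\mu\ \text{ on }\partial D . \tag{4.11}
$$

Put $H=\lambda^{-N/2}\int_Dh_\infty(2)$. By (4.3), $c\le H\le C$.

Call an admissible $b$ *nearly optimal* if $\mathcal J(b)\le\min\mathcal J+e^\lambda$. The next lemma says that, under such a control, heat placed near the boundary at an early time has little direct cost.

**Lemma 4.4.** *Let $b$ be nearly optimal, let $b'$ be admissible and equal to $b$ for $t\ge1$, and put $h=h_{b'}$. Then, for $t\le1$,*

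$$
h(t)\le C\,\frac{d+\mu}{\sqrt\tau},\qquad \lambda^{-N/2}\int_Dh(t)=H+o(1).
$$

*Proof.* Compare $b$ with the admissible constant $a=\max\{\underline b,e^{K\lambda/3}\}$. Since $a\ge1/\mu$, we have $\|u_0\|_1/a\le\lambda^Ce^{2K\lambda/3}$. Also $a^2-\underline b^2\le e^{2K\lambda/3}$. By (4.10) and (4.11), the function $\hat h=h_b-h_\infty$ satisfies

$$
\int_Du_0\hat h(0)\le\lambda^Ce^{2K\lambda/3}.
$$

As $\hat h$ is a nonnegative solution of the backward heat equation, $\hat h(0)\ge P_2^\infty\hat h(2)$. By (4.5) and the choice of $K$, it follows that $\int_D(1\wedge d)\hat h(2)\le e^{-\lambda}$. Splitting $D$ at $d=e^{-\lambda/2}$ and using $\hat h\le1$, we get $\|\hat h(2)\|_1\le1/\tau$.

For $t\le1$, comparison gives

$$
h(t)\le\frac1\tau\int_0^2P_s^{\underline b}1\,ds+P_{2-t}^{\underline b}\big(h_\infty(2)+\hat h(2)\big).
$$

By (4.4) and (4.11), this is at most $C\tau^{-1/2}(1\wedge(d+\mu))(1+d)$, which proves the first claim. The second follows from

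$$
\int_Dh_\infty(2)\le\int_Dh(t)\le\int_Dh_\infty(2)+\frac{1+2|D|}\tau . \qquad ∎
$$

### 4.3 The value of a cold region

We measure the cooling effort on $\Sigma_i$ and the extra conductance of $B_i$ by

$$
E_i(b)=\frac\kappa{R^N}\int_{\Sigma_i}(b^2-\underline b^2),\qquad A_i(b)=\frac1{R^N}\int_0^1\!\!\int_{B_i}g(u(b)).
$$

Both are nonnegative, and $A_i\le C$. Put $\alpha=2f_*H/(f_*|\Omega|)^3$. It lies between two positive constants $\alpha_0$ and $\alpha_1$ that depend only on $\Omega,f,T_0$.

**Lemma 4.5.** *Let $b$ be nearly optimal, and let $\tilde b$ be admissible and equal to $b$ outside $\Sigma_i$. Then*

$$
\frac{\mathcal J(\tilde b)-\mathcal J(b)}{R^N}=E_i(\tilde b)-E_i(b)-\alpha\big(A_i(\tilde b)-A_i(b)\big)+o(1).
$$

*Proof.* Let $u,\tilde u$ be the two states. Put $v=\tilde u-u$, $\Phi=f(\tilde u)-f(u)$, $F=F(u)$ and $\tilde F=F(\tilde u)$. Let $b'$ equal $\underline b$ on $\Sigma_i$ and $b$ elsewhere, and put $h=h_{b'}$. Then $v(0)=0$ and

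$$
\partial_tv-\Delta v=\Gamma:=\frac\Phi{\tilde F^2}-\frac{F+\tilde F}{F^2\tilde F^2}\,f(u)\,\lambda^{-N/2}\int_D\Phi, \tag{4.12}
$$

$$
\partial_\nu v+b'v=j:=(b-b')u-(\tilde b-b')\tilde u .
$$

The function $j$ is supported in $\Sigma_i$, and $\|j\|_1\le CV/\mu$ by Lemma 4.3. By Lemma 4.4, the boundary term in (4.10) is at most $CV/\sqrt\tau=o(1)$ in absolute value. It remains to evaluate $\iint\Gamma h$.

*Step 1: the size of $v$ for $t\le1$.* Set

$$
v_1(x,t)=\int_0^t\!\!\int_{\partial D}p_{\underline b}(t-s,x,y)\,|j(y,s)| .
$$

By (4.4), $\int_0^1\|v_1\|_1\,dt\le CV$. Moreover $v_1\le CVe^{-c|x-x_i|^2}$ whenever $|x-x_i|\ge3$ or $t=1$. Duhamel's formula and comparison give

$$
|v(t)|\le v_1(t)+C\int_0^tP_{t-s}^{\underline b}\big(|v(s)|+\lambda^{-N/2}\|v(s)\|_1\big)\,ds .
$$

Integrating and applying Gronwall's lemma, we get $\int_0^1\|v\|_1\,dt\le CV$. Since $P_{t-s}^{\underline b}v_1(s)\le v_1(t)$, iteration of the same inequality then yields

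$$
|v|\le C\big(v_1+V\lambda^{-N/2}\big),\qquad t\le1 . \tag{4.13}
$$

*Step 2: the contribution of $t\le1$.* Choose a multiple $R'\ge R$ of $R$, with the factor depending only on $\bar\sigma$ and the constants, such that $\int_{|x-x_i|>R'}v_1\le1$. Since $2R'\le R^2$, we have $\operatorname{dist}(x,X)=|x-x_i|$ on $B(x_i,R')$.

In the region $R\le|x-x_i|\le R'$ we use $|\Phi|\le g(\underline u)$. There $\underline u\ge c\sqrt R$ outside a set of volume $o(1)R^N$, so this region contributes $o(1)R^N$ to $\int|\Phi|$. By (4.1) and (4.13), the region $|x-x_i|>R'$ contributes at most

$$
C+CV\lambda^{-N/2}\int_D(1+\underline u)^{-1/2}.
$$

The last term tends to zero as $\lambda\to\infty$, because $\underline u\ge c(d-R-1)_+$. Hence, uniformly for $t\le1$,

$$
\int_{D\setminus B_i}|\Phi|=o(1)R^N,\qquad \int_{B_i}|\Phi|\le CR^N .
$$

The same lower bound on $\underline u$ shows that $\lambda^{-N/2}\int_Dg(\underline u)=o(1)$. So $F$ and $\tilde F$ equal $f_*|\Omega|+o(1)$. By Lemma 4.4, $\lambda^{-N/2}\int_Dhf(u)=f_*H+o(1)$, and $h=o(1)$ on $B_i$. Inserting these facts and $h\le1$ in (4.12), we obtain

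$$
\int_0^1\!\!\int_D\Gamma h=-\alpha\int_0^1\!\!\int_{B_i}\Phi+o(1)R^N .
$$

*Step 3: the contribution of $t\ge1$.* By Lemma 4.3 and (4.1), $|\Phi|\le\omega|v|$, where $\omega=C(1+e^\lambda(1\wedge d))^{-1/2}$. This weight satisfies $\|\omega\|_1+\|\omega\|_N\le e^{-c\lambda}$. By (4.13), $\|v(1)\|_\infty\le CV$. The $L^N$ to $L^\infty$ bound that follows from (4.2) gives

$$
\|v(t)\|_\infty\le CV+Ce^{-c\lambda}\int_1^t\big(1+(t-s)^{-1/2}\big)\|v(s)\|_\infty\,ds .
$$

Since $\tau\le T_0\lambda$, the integral can be absorbed, and $\|v(t)\|_\infty\le CV$ on $[1,\tau]$. Therefore $\int_1^\tau\|\Gamma\|_1\,dt\le C\tau Ve^{-c\lambda}=o(1)$. The lemma now follows from (4.10). ∎

### 4.4 The price of a cold region

The next two lemmas bound, from above and from below, the effort needed to keep $B_i$ cold. The constants $c_1$ and $C_1$ do not depend on $\varepsilon$, $Z$ or $\bar\sigma$. We take $C_1\ge1$ large enough for both lemmas and for the bound $A_i\le C_1$.

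**Lemma 4.6.** *For every admissible $b$ and every $i$ there is an admissible $\tilde b$, equal to $b$ outside $\Sigma_i$, such that*

$$
A_i(\tilde b)\ge c_1,\qquad E_i(\tilde b)\le E_i(b)+C_1\sigma_i^2/Z^2 .
$$

*Proof.* Put $\theta=2\sigma_iR^2/\ell$, which tends to zero as $\Lambda\to\infty$. We may assume $\theta\le1/4$. Let

$$
\gamma(t)=4\theta(t+\delta^2)^{-1/2},\qquad \tilde b=\max\{b,\gamma\}\ \text{ on }\Sigma_i .
$$

Since $\gamma\le1/\delta$, this control is admissible. The effort increases by at most

$$
\kappa R^{-N}\int_{\Sigma_i}\gamma^2\le C\kappa R^{-N}\theta^2\ell\le C_1\sigma_i^2/Z^2 .
$$

To estimate the heat left in the layer, set $r=(t+\delta^2+d^2)^{1/2}$ and $\Psi=4d+r$. Then $r\le\Psi\le5r$, and $4\le|\nabla\Psi|\le5$ where $r\le1$. In that region,

$$
\partial_t\Psi+\Delta\Psi-(1-\theta)\frac{|\nabla\Psi|^2}\Psi\le\frac3{2r}+5|\Delta d|-\frac{12}{5r}\le0 .
$$

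Thus $(\partial_t+\Delta)\Psi^\theta\le0$ there, and $(\partial_\nu+\gamma)\Psi^\theta=0$ on $\partial D$. Consequently

$$
\chi=\min\{1,(\Psi/\sqrt{t_1})^\theta\}
$$

is a weak supersolution of the backward heat equation with Robin coefficient $\gamma$. It equals $1$ at time $t_1$. At time $0$ it is at most $(6\delta/\sqrt{t_1})^\theta$ on the support of $\rho_i$.

Test the equation of $w=w_i^{\tilde b}$ with $\chi$. Since $\tilde b\ge\gamma$ on $\Sigma_i$, (4.9) gives

$$
\begin{aligned}
\int_Dw(t_1)&\le\left(\frac{6\delta}{\sqrt{t_1}}\right)^\theta+\int_0^{t_1}\!\!\int_{\partial D\setminus B(x_i,2)}\gamma q_i\\
&\le\left(\frac6{\sqrt\varepsilon}\right)^\theta e^{-2\sigma_iR^2}+C\theta\le2e^{-2\sigma_iR^2}.
\end{aligned}
$$

By (4.2), $\int_D(d+\mu)^2q_i(t_1)\le C\mu^2$. The Cauchy–Schwarz inequality therefore gives

$$
\int_D(d+\mu)w(t_1)\le C\mu e^{-\sigma_iR^2}.
$$

Now let $t_0/2\le t\le t_0$, and split $u(\tilde b)$ into the contributions of the source and of the terms in (4.7). By (4.4), the contribution $\mu^{-1}e^{\sigma_iR^2}w(t)$ of the $i$-th layer has mass at most $C$. It thus exceeds $\xi_0$ only on a set of volume at most $C$. On $D\cap B(x_i,R/2)$, the other contributions are bounded as follows:

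- the source gives at most $\xi_0$ and the heat wave at most $Ce^{-\lambda}$, by (4.8);
- the first term of (4.7) gives at most $Ce^{-cR^2}$, by (4.2);
- the other layers together give at most $CVe^{-cR^4}$, by (4.4).

So $u(\tilde b)\le3\xi_0$ on a subset of $B_i$ of volume at least $cR^N$. Hence $A_i(\tilde b)\ge c\,t_0\,g(3\xi_0)=:c_1$. ∎

**Lemma 4.7.** *Let $\varepsilon$ be smaller than a suitable constant. If $b$ is admissible and*

$$
\sigma_i\ge C_1\big(Z\sqrt{E_i(b)}+1/\varepsilon\big),
$$

*then $A_i(b)\le C_1\varepsilon$.*

*Proof.* Let $O=\{x\in D\cap B(x_i,2):d(x)\ge\sqrt{t_1}\}$. For each point of the layer, $O$ contains a ball of radius $\sqrt{t_1}$ lying within distance $3\sqrt{t_1}$ of that point. By (4.2), $\int_Oq_i(t_1)\ge3c_2$ for some $c_2\in(0,1/3]$.

Put $Y=\int_{\Sigma_i}bq_i$. We have $\underline b\sqrt{t_1}\le1$ and $(b-\underline b)^2\le b^2-\underline b^2$, while (4.9) gives $\int_{\Sigma_i}q_i^2\le C\ell$. Hence

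$$
Y\le C+C\left(\ell R^NE_i(b)/\kappa\right)^{1/2}=C+CR^2Z\sqrt{E_i(b)} . \tag{4.14}
$$

Let $\vartheta=c_2/(1+Y)$ and $w=w_i^{\vartheta b}\le q_i$. The mass of $(q_i-w)(t_1)$ equals the total outflow $\int_0^{t_1}\int_{\partial D}\vartheta bw$. The outflow through $\Sigma_i$ is at most $\vartheta Y\le c_2$.

For the remaining outflow, test the equation with a smooth cutoff $\zeta\ge0$ that vanishes on $B(x_i,3/2)$ and equals $1$ outside $B(x_i,2)$. By (4.9), this outflow is at most

$$
\int_0^{t_1}\left(\int_Dq_i|\Delta\zeta|+\int_{\partial D}q_i|\nabla\zeta|\right)dt\le C\varepsilon\le c_2 .
$$

Therefore $\int_Ow(t_1)\ge c_2$.

By concavity, the geometric mean $(w_i^b)^\vartheta q_i^{1-\vartheta}$ is a supersolution for the coefficient $\vartheta b$, so it dominates $w$. (To justify the chain rule, add a positive constant to $\rho_i$ and let it tend to zero.) Hölder's inequality now gives

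$$
\int_Ow_i^b(t_1)\ge c_2^{1/\vartheta}\ge e^{-C(1+Y)}.
$$

After time $t_1$ we compare with the Dirichlet problem. Let $2\varepsilon\le t\le1$, and let $x\in B_i$ satisfy $d(x)\ge1$. By (4.3),

$$
p_\infty(t-t_1,x,y)\ge c\sqrt\varepsilon\,\mu\,e^{-CR^2/\varepsilon},\qquad y\in O .
$$

Together with (4.14), this shows that

$$
u(x,t)\ge c\sqrt\varepsilon\,\exp\Big(R^2\big(\sigma_i-CZ\sqrt{E_i(b)}-C/\varepsilon\big)\Big)\ge c\sqrt\varepsilon\,e^{R^2},
$$

provided $C_1$ is large enough. So $g(u)=o(1)$ at these points. The rest of $B_i\times(0,1)$ has measure at most $C(\varepsilon+1/R)R^N$, and the lemma follows. ∎

### 4.5 Proof of Theorem 4.1

We first fix the parameters. Choose $\eta\in(0,1)$ with $4C_1\eta^2\le\alpha_0c_1$. Put $E_*=3\alpha_1C_1\varepsilon$, and take $\varepsilon$ so small that the earlier requirements hold and

$$
4C_1\varepsilon\le c_1,\qquad C_1\sqrt{E_*}\le\eta/2 .
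$$

Then set

$$
Z=\frac{2C_1}{\eta\varepsilon},\qquad \sigma_*=\eta Z,\qquad \bar\sigma=\sigma_*+C_1Z\sqrt{\alpha_1C_1+1}.
$$

These choices, and the subsequent choices of $R$ and $\Lambda$, depend only on $\Omega,f,T_0$. So (4.6) gives the stated bound on $k$.

Say that site $i$ is *hot* for $b$ if $A_i(b)\le C_1\varepsilon$, and *cold* if $A_i(b)\ge2C_1\varepsilon$. For a nearly optimal $b$ we have three implications.

**(a)** If replacing $b$ by $\underline b$ on $\Sigma_i$ does not decrease $\mathcal J$, then $E_i(b)\le\alpha_1A_i(b)+o(1)$. This follows from Lemma 4.5.

**(b)** If $\sigma_i=\sigma_*$ and the modification of Lemma 4.6 does not decrease $\mathcal J$, then site $i$ is cold. Indeed, Lemma 4.5 gives $\alpha(c_1-A_i(b))\le C_1\eta^2+o(1)$, so $A_i(b)\ge c_1/2$.

**(c)** If $\sigma_i\ge\sigma_*$ and $E_i(b)\le E_*$, then site $i$ is hot. This follows from Lemma 4.7, because $C_1(Z\sqrt{E_*}+1/\varepsilon)\le\eta Z$.

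*Proof of (i).* Let $\sigma$ range over the cube $[\sigma_*,\bar\sigma]^k$, and let $b$ be an optimal control for $\sigma$.

Every site is either hot or cold. For if site $i$ is not cold, (a) gives $E_i(b)\le E_*$, and (c) applies. If $\sigma_i=\sigma_*$, then site $i$ is cold by (b). If $\sigma_i=\bar\sigma$, then it is hot by Lemma 4.7, since (a) gives $E_i(b)\le\alpha_1C_1+1$.

For $I\subset\{1,\dots,k\}$, let $\mathcal F_I$ be the set of $\sigma$ that admit an optimal control whose set of hot sites is $I$. These sets cover the cube, and none of them meets two opposite faces.

They are also closed. Let $\sigma^n\in\mathcal F_I$ converge to $\sigma$, with corresponding optimal controls $b_n$. Along a subsequence, $b_n$ converges weakly-$*$ and the states converge in $L^2$. The limit control is optimal for $\sigma$ by lower semicontinuity, and each $A_i$ passes to the limit.

Lebesgue's covering theorem (Hurewicz and Wallman 1941, Chapter IV) states that if finitely many closed sets cover a $k$-dimensional cube and none meets two opposite faces, then some point belongs to at least $k+1$ of them. At such a point $\sigma$ there are $k+1$ optimal controls with different sets of hot sites. They are therefore distinct.

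*Proof of (ii).* Take $\sigma_i=\sigma_*$ for all $i$. For each $I\subset\{1,\dots,k\}$, let $b_I$ minimize $\mathcal J$ over the weakly-$*$ closed set

$$
\mathcal U_I=\{b\text{ admissible}:E_i(b)\le E_*\text{ for all }i\in I\}.
$$

We check that $b_I$ is nearly optimal. Let $b$ be optimal, and let $b'\in\mathcal U_I$ be obtained by replacing $b$ with $\underline b$ on all the sets $\Sigma_i$. Apply (4.10), with coefficient $b'$, to $u(b')-u(b)$. Its boundary source is $(b-b')u(b)$. Lemma 4.3 and (4.11) give

$$
\mathcal J(b_I)\le\mathcal J(b')\le\mathcal J(b)+CkV+C\tau|D|\le\mathcal J(b)+e^\lambda .
$$

If $i\in I$, then site $i$ is hot for $b_I$ by (c). The replacement in (a) stays in $\mathcal U_I$, so

$$
E_i(b_I)\le\alpha_1C_1\varepsilon+o(1)<E_* .
$$

Thus none of the added constraints is active. Since each $E_i$ is continuous in $L^2$, the control $b_I$ is a local minimizer of the original problem.

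If $i\notin I$, the modification of Lemma 4.6 stays in $\mathcal U_I$, because the sets $\Sigma_1,\dots,\Sigma_k$ are disjoint. So site $i$ is cold by (b). The set of hot sites of $b_I$ is therefore exactly $I$, and the $2^k$ local minimizers are distinct. Returning to the original variables completes the proof. ∎

## 5. An example and final remarks

The two theorems together characterize unconditional uniqueness among nonincreasing conductivities.

**Corollary 5.1.** *Fix $\Omega$, $T>0$ and $m>0$, and let $f$ be nonincreasing and satisfy (H1) and (H2). The optimal control is unique for all $\lambda>0$, all $M>m$ and all $u_0$ satisfying (H3) if and only if $f$ is constant.*

*Proof.* If $f$ is constant, apply Theorem 3.1 with $L=0$. Otherwise apply Theorem 4.1 with $T_0=T$. ∎

**Example 5.2.** Let $\Omega$ be the unit ball of $\mathbb R^3$, let $T\le1$, and let $f(\xi)=1+ae^{-\xi}$ with $a>0$ arbitrarily small. Here $L=a$ and $f_*=1$. If $27a\lambda T\le|\Omega|^2$, the optimality system has one solution for all bounded $u_0\ge0$ and all control bounds. If $\lambda T\ge\Lambda(a)$, then for every $m>0$ and all large $M$ some initial temperature gives at least $c(a)\lambda$ optimal controls, and some initial temperature gives at least $2^{c(a)\lambda}$ solutions of the optimality system.

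**Remark 5.3.** Uniqueness of the optimal control does hold when $m$ is large in terms of $u_0$. By (2.3),

$$
J(\beta)-J(m)\ge\big(2m-CT\|u(m)\|_\infty\big)\|\beta-m\|_{L^1(S_T)},
$$

and $\|u(m)\|_\infty$ is bounded independently of $m$. For large $m$ the only optimal control is therefore the constant $m$. Under the hypotheses of Theorem 4.1, no lower bound on $m$ gives uniqueness for all $u_0$ and $M$.

**Remark 5.4.** The threshold is sharp only in the order of magnitude of $\lambda T$, for fixed $\Omega$, $f$ and $T_0$. The initial temperatures and the bound $M_0$ in Section 4 are at least exponentially large in $\lambda$. For $N=1$ the construction gives just three optimal controls in (i) and four local minimizers in (ii). We do not know whether the exponent $(N-1)/2$ is optimal, or whether Theorem 4.1 has an analogue for increasing conductivities.

## References

Ahmad Ali, A., Deckelnick, K., and Hinze, M. (2019), 'Sufficient conditions for unique global solutions in optimal control of semilinear equations with $C^1$-nonlinearity', arXiv:1902.09639.

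Choulli, M., and Kayser, L. (2015), 'Gaussian lower bound for the Neumann Green function of a general parabolic operator', *Positivity*, 19; arXiv:1301.2906.

Christof, C., and Hafemeyer, D. (2022), 'On the nonuniqueness and instability of solutions of tracking-type optimal control problems', *Mathematical Control and Related Fields*, 12; arXiv:2007.08250.

Davies, E.B. (1989), *Heat Kernels and Spectral Theory*, Cambridge University Press.

El Mezegueldy, R., and Dardour, Z. (2026), 'Sparse optimal control for a class of infinite-dimensional bilinear systems: optimality conditions and uniqueness', arXiv:2611.23098.

Hrynkiv, V. (2009), 'Optimal boundary control for a time dependent thermistor problem', *Electronic Journal of Differential Equations*, 2009(83), 1–22.

Hrynkiv, V., and Koshkin, S. (2019), 'Optimal control of a thermistor problem with vanishing conductivity', arXiv:1902.01505.

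Hrynkiv, V., Lenhart, S., and Protopopescu, V. (2008), 'Optimal control of a convective boundary condition in a thermistor problem', *SIAM Journal on Control and Optimization*, 47, 20–39.

Hurewicz, W., and Wallman, H. (1941), *Dimension Theory*, Princeton University Press.

Kenne, C., Djomegne, L., and Mophou, G. (2023), 'Optimal control of a parabolic equation with a nonlocal nonlinearity', arXiv:2306.14559.

Lacey, A.A. (1995), 'Thermal runaway in a non-local problem modelling Ohmic heating. Part I', *European Journal of Applied Mathematics*, 6, 127–144.

Ladyzhenskaya, O.A., Solonnikov, V.A., and Ural'tseva, N.N. (1968), *Linear and Quasi-linear Equations of Parabolic Type*, American Mathematical Society.

Lamonaca, G., Mazari-Fouquer, I., and Nadin, G. (2026), 'Uniqueness and non-uniqueness for the mean field control of fisheries', arXiv:2606.30106.

Pighin, D. (2023), 'Nonuniqueness of minimizers for semilinear optimal control problems', *Journal of the European Mathematical Society*, 25; arXiv:2002.04485.

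Sidi Ammi, M.R., and Torres, D.F.M. (2012), 'Optimal control of nonlocal thermistor equations', *International Journal of Control*, 85; arXiv:1206.2873.

Song, R. (2004), 'Estimates on the Dirichlet heat kernel of domains above the graphs of bounded $C^{1,1}$ functions', *Glasnik Matematički*, 39.

Zhang, Q.S. (2002), 'The boundary behavior of heat kernels of Dirichlet Laplacians', *Journal of Differential Equations*, 182, 416–430.
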